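# Joint Termination and the Limits of the Augmented State in Delayed Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In transition-independent systems with additive rewards, a delayed agent can replace its history by a clock and its local augmented state, made of its last observation and its pending actions. We determine what this replacement costs when the episode ends as soon as the team reaches a joint goal. Let $H$ be the horizon and $k$ the smallest delay, and let each agent keep its last $w$ augmented states. For any number $n\ge2$ of agents and any delay configuration, the worst-case factor lost in success probability is

$$\Theta\left(1+\frac{H}{k+\sqrt{wH}}\right),$$

with absolute constants. In particular, the augmented state alone loses a factor $\Theta(\sqrt H)$ at every delay up to $\sqrt H$. The lower bound holds against all such policies, even with any prescribed number of extra memory bits. The same law holds for discounted returns, and it gives the worst-case gap between Markov and history-dependent policies under coverage rewards.

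**Keywords:** Reinforcement Learning, Multi-Agent, Dec-MDP, Delays, Lower Bounds

## 1 Introduction

State augmentation is the usual way to control a delayed system: the agent appends its pending actions to its latest observation. Sintes, Bušić and Zhu (2026) prove two results that support this method for cooperative teams. First, Observation Delay (OD) and Action Delay (AD) induce the same trajectory laws, and hence the same value for *any* function of the reward sequence. Second, under Transition Independence (TI), the local augmented state is sufficient for optimal control.

The second result rests on predicting the local state at the time an action takes effect. This is enough when rewards add up over a fixed time span. Many cooperative tasks instead stop when the agents jointly reach a goal, including the Grid World that those authors use as their TI benchmark. An agent must then avoid repeating attempts that have already failed, so its past matters even though the dynamics remain independent.

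In this paper, we ask how much of the sufficiency result survives joint termination, and we answer up to absolute constants. We construct a system in which the team can succeed with probability $1$, while every augmented-state policy succeeds with probability $O(1/\sqrt H+k/H)$. The optimal policy needs only one action more than the augmented state holds. Conversely, no TI system has a larger gap. Stacking $w$ augmented states improves the worst case by at most a factor $O(\sqrt w)$. The delay also lengthens the agent's record of its own actions, but this changes the rate only when $k$ exceeds $\sqrt{wH}$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves both bounds and derives their corollaries. Section 5 discusses their scope.

## 2 Related Work

State augmentation for a single delayed agent is classical (Katsikopoulos and Engelbrecht, 2003). For undelayed TI teams with additive rewards, the local state and the time are sufficient (Goldman and Zilberstein, 2004; Dibangoye et al., 2012). Theorem 2 of Sintes et al. (2026) is the delayed counterpart.

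History is known to help under non-additive objectives. Mutti et al. (2022) show this for single-trajectory entropy, and Poiani et al. (2026) give a constant-factor gap for max@$k$ returns. Kiefer et al. (2019) show that Markov strategies can fail completely for Büchi objectives in countable MDPs, where one extra bit repairs the failure.

The closest quantitative work concerns submodular trajectory rewards, since an agent whose teammates are fixed maximizes a coverage function. Prajapat et al. (2024) study Markov and finite-window policies and obtain a guarantee that depends on curvature. Zolfimoselo et al. (2026) give an instance-dependent guarantee for finite-window policies in teams with decoupled dynamics. Rohwedder and Zenklusen (2026) improve the approximation ratio for submodular MDPs from $O(H)$ to $O(\log H)$, in quasi-polynomial time. Corollary 2 shows that short windows cannot attain the latter ratio. To our knowledge, the literature contains neither a lower bound polynomial in $H$ against all Markov policies for these objectives nor a tight dependence on the delay.

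Our proofs borrow several standard ideas. Lemma 1 adapts the Markov projection of Derman and Strauch (1966). The contrast between steady rotation and diffusion on a cycle, with its square-root limit, is familiar from lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000). We also use additive secret sharing and one-time authentication keys (Gilbert et al., 1974). The main work is to force *every* policy to diffuse, despite the information in its action buffer.

## 3 Background

### 3.1 Transition Independence with Joint Termination

There are $n$ agents. Agent $i$ has a finite state space $\mathcal S_i$, a finite action space $\mathcal A_i$ and a transition kernel $P_i$. It observes only its own state. Initial states and transitions are independent across agents.

Given a goal set $G\subseteq\prod_i\mathcal S_i$, the episode ends at $\tau=\min\{t\ge0:\mathbf s_t\in G\}$. The value of a joint policy is

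$$J_H(\boldsymbol\pi)=\Pr\nolimits^{\boldsymbol\pi}(\tau<H).$$

Nothing after $\tau$ affects the value, so we let the local processes run on. The system is then exactly TI, and $J_H$ is the expectation of $\max_{t<H}\mathbf 1[\mathbf s_t\in G]$.

### 3.2 Modeling Delays

Agent $i$ has a constant delay $k_i\ge0$, and we write $k=\min_i k_i$. We work in the AD regime and index actions by their **decision time**:

$$s_{i,t+1}\sim P_i(\cdot\mid s_{i,t},a_{i,t-k_i}).$$

Each agent chooses its initial buffer $a_{i,-k_i:-1}$ before observing anything (a *Warm Start*). It then draws $a_{i,t}$ as a function of its history $(s_{i,0:t},a_{i,-k_i:t-1})$, independently of the other agents.

By Theorem 1 and Corollaries 2–3 of Sintes et al. (2026), moving any part of an agent's delay from its actions to its observations preserves both the information behind each action and the trajectory law. Our results therefore also hold for OD and mixed delays, with $k_i$ the total delay.

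## 4 The Cost of the Augmented State under Joint Termination

### 4.1 Definitions and Notation

**Definition 1 (Window Policy).** The *local augmented state* is $\tilde s_{i,t}=(s_{i,t},a_{i,t-k_i:t-1})$. For $w\ge1$, a *$w$-window policy* draws $a_{i,t}$ as a function of $t$ and of

$$(s_{i,t':t},\ a_{i,t'-k_i:t-1}),\qquad t'=\max(0,t-w+1).$$

For $w=1$, these are the augmented-state policies with a clock.

**Definition 2 (Advice).** A policy with *$B$ bits of advice* also receives, at each step, $B$ bits computed in any way from the agent's whole history. The policy and the advice may use a shared random seed that is independent of the environment.

Advice covers any recurrent memory of $B$ bits. We write $V^*$, $V_w$ and $V_{w,B}$ for the suprema of $J_H$ over all policies, $w$-window policies, and $w$-window policies with advice. We set

$$\Lambda(H,k,w)=1+\frac{H}{k+\sqrt{wH}}.$$

### 4.2 Information Retained by a Window

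**Lemma 1 (Projection onto Windows).** For every joint policy $\boldsymbol\pi$ there is a $w$-window policy $\bar{\boldsymbol\pi}$, independent of $G$ and $H$, such that:

1. Each joint segment $(\tilde{\mathbf s}_{jw},\mathbf a_{jw},\dots,\tilde{\mathbf s}_{(j+1)w})$ has the same law under both policies.
2. Under $\bar{\boldsymbol\pi}$, this segment is conditionally independent of the earlier segments given $\tilde{\mathbf s}_{jw}$.
3. For every $t$, $(\mathbf s_t,\dots,\mathbf s_{t+k})$ has the same law under both policies.

*Proof.* For $jw\le t<(j+1)w$, let $m_{i,t}=(\tilde s_{i,jw},a_{i,jw},\dots,\tilde s_{i,t})$. This is a function of the window. Let $\bar\pi_i$ draw its initial buffer as $\pi_i$ does, and draw $a_{i,t}$ from the conditional law of $a_{i,t}$ given $m_{i,t}$ under $\pi_i$.

Suppose $m_{i,t}$ has the same law under both policies, as it does at $t=0$. Then so does $(m_{i,t},a_{i,t},\tilde s_{i,t+1})$, because $\tilde s_{i,t+1}$ is drawn from a fixed kernel given $(\tilde s_{i,t},a_{i,t})$. This triple determines $m_{i,t+1}$. Induction and independence across agents give (1). Property (2) holds because $m_{i,jw}=\tilde s_{i,jw}$.

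For (3), $\tilde{\mathbf s}_t$ has the same law under both policies, and it contains all the actions executed in the next $k$ transitions. ∎

The projection preserves segments, but it may concentrate the visits to $G$ on a few trajectories. The next lemma limits this effect.

**Lemma 2 (Comparison of Hitting Probabilities).** Let $\Pr$ and $\overline{\Pr}$ be two laws of a finite-valued sequence $(Y_0,E_0,Y_1,\dots,E_{m-1},Y_m)$, with $E_j\in\{0,1\}$. Suppose each triple $(Y_j,E_j,Y_{j+1})$ has the same law under both. Suppose also that, under $\overline{\Pr}$, the pair $(E_j,Y_{j+1})$ is conditionally independent of the earlier variables given $Y_j$. Then

$$\Pr(\exists j:E_j=1)\le5\sqrt m\ \overline{\Pr}(\exists j:E_j=1).$$

*Proof.* Let $\alpha=\overline{\Pr}(\exists j:E_j=1)$, and define

$$U_j=\overline{\Pr}(\exists l<j:E_l=1\mid Y_j),\qquad W_j=E_j+(1-E_j)U_j.$$

We use these same functions of $(Y_j,E_j)$ under both laws. Each expectation below involves a single triple, so its value is the same under both.

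Conditional independence gives $U_{j+1}=\overline{\mathbb E}[W_j\mid Y_{j+1}]$. Hence $\mathbb EW_j=\mathbb EU_{j+1}\le\alpha$, and $\sum_j\mathbb E(W_j-U_j)=\alpha$ because $U_0=0$. Since $0\le U_j\le W_j\le1$,

$$\sum_j\mathbb E(W_j^2-U_j^2)\le2\alpha.$$

Orthogonality of conditional expectation then gives

$$\sum_j\mathbb E(W_j-U_{j+1})^2=\sum_j\big(\mathbb EW_j^2-\mathbb EU_{j+1}^2\big)\le2\alpha.$$

Moreover, $\mathbb E(W_j+U_{j+1})^2\le2\,\mathbb E(W_j+U_{j+1})\le4\alpha$.

If $E_l=1$, then $W_l=1$. Telescoping from $U_0^2=0$ to $W_l^2$ shows that, on every path,

$$\mathbf 1[\exists j:E_j=1]\le\sum_j(W_j^2-U_j^2)+\sum_j|U_{j+1}-W_j|\,(U_{j+1}+W_j).$$

Take expectations under $\Pr$ and apply Cauchy–Schwarz. The right-hand side is at most $2\alpha+\sqrt{2\alpha\cdot4\alpha m}\le5\sqrt m\,\alpha$. ∎

### 4.3 A Hard Environment

In our example, agent 2 holds a hidden index $c$ and agent 1 turns $N$ dials with $L$ positions each. The team succeeds when dial $c$ shows $0$. Steady turning brings every dial to $0$ within $L$ steps. At each step, however, the true configuration is hidden among decoys, in which about half of the dials are reflected. An agent that keeps choosing decoys moves each dial as a random walk.

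Three devices force this choice:

- **Growing lists.** There are more decoys than the agent's earlier choices can help it to eliminate.
- **Shares.** The configuration is the sum of $k+1$ consecutive actions, so the buffer is one share short.
- **Keys.** The rules are enforced through random keys. Storing the rules until the action is executed could reveal the missing share.

**Parameters.** Fix $k\ge0$, $L\ge k+2$ and $B\ge0$, and let $Q=4L$. The times $k<t\le k+L$ are called *rounds*. Starting from $D_k=0$, set

$$d_t=D_{t-1}+B+\lceil\log_2(LQ)\rceil,\qquad D_t=D_{t-1}+d_t,\qquad N=Q^2(D_{k+L}+Q).$$

**Dials.** Let $\rho$ be the involution of $\mathbb Z_L$ that fixes $0,\dots,k$ and sends $x$ to $L+k-x$ for $k<x<L$. A dial is an element of the group $\Gamma=\mathbb Z_L\times\mathbb Z_2$. Its *phase* is $\varphi(x,0)=x$ or $\varphi(x,1)=\rho(x)$. Adding $(0,1)$ to a dial thus applies $\rho$ to its phase. The permutation

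$$T(x,0)=(x+1,0),\qquad T(x,1)=(\rho(\rho(x)+1),1)$$

adds $1$ to the phase. We apply $T$ to $\Gamma^N$ coordinatewise and identify $\mathbb F_2^N$ with the subgroup $(\{0\}\times\mathbb Z_2)^N$. For $z\in\Gamma^N$, the vector $\operatorname{flag}(z)\in\{0,1\}^N$ marks the coordinates of phase $0$.

**Actions.** Agent 1 has delay $k$. Its action $a_t=(\lambda_t,q_t)$ consists of a *letter* $\lambda_t=(y_t,g_t)\in\Sigma=\Gamma^N\times\{0,1\}^N$ and a *key* $q_t\in\{1,\dots,Q\}$.

**Randomness.** The following variables are independent and uniform:

- $x_0,\dots,x_k\in\Gamma^N$;
- a matrix $M_t\in\mathbb F_2^{N\times d_t}$ and a vector $r_t\in\mathbb F_2^{d_t}$ for each round $t$;
- a table $\kappa_t:\Sigma^{k+1}\to\{1,\dots,Q\}$ for each $0\le t\le k+L$.

**Instructions.** At each time $0\le t\le k+L$, an instruction $I_t$ specifies which words $(\lambda_{t-k},\dots,\lambda_t)\in\Sigma^{k+1}$ are *allowed*.

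- For $t\le k$, we set $I_t=x_t$. A word is allowed if $\lambda_t=(x_t,0)$.
- In a round, we set $I_t=(M_t,\hat y_t)$, where $\hat y_t=y_{t-k-1}+M_tr_t$. Write $b=y_{t-k}+\dots+y_{t-1}$, with $b=0$ if $k=0$. A word is allowed if $g_t=\operatorname{flag}(b+y_t)$ and $b+y_t=T(b+\hat y_t+M_tr')$ for some *witness* $r'\in\mathbb F_2^{d_t}$.

An action $a_t$ is *valid* if it completes an allowed word and $q_t=\kappa_t(\lambda_{t-k},\dots,\lambda_t)$. Define the *configuration* $z_t=y_{t-k}+\dots+y_t$. A valid action in round $t$ satisfies

$$z_t=T(z_{t-1}+M_tj_t),\qquad g_t=\operatorname{flag}(z_t),\tag{1}$$

where $j_t=r_t+r'$ is called the *offset*.

**States.** Agent 1 has an absorbing dead state. A live state at time $t$ contains exactly the following, omitting items whose index is outside $\{0,\dots,k+L\}$:

- the time $t$, which is always present;
- the instruction $I_t$ and the entries of $\kappa_t$ at the allowed words;
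- for each $t-k\le u<t$, the residual table $\kappa_u(\lambda_{u-k},\dots,\lambda_{t-k-1},\,\cdot\,)$, stored as a function of its remaining arguments alone;
- the flags $g_{t-k-1}$ of the action just executed.

**Transitions.** At time $t$ the environment executes $a_{t-k}$ as follows, again skipping absent items.

1. It draws the missing entries of $\kappa_t$ and substitutes $\lambda_{t-k}$ for the first free argument of every table.
2. The table of index $t-k$ is now a number. If this number differs from $q_{t-k}$, the agent dies.
3. Otherwise, the environment erases that number and $I_t$, replaces the flags by $g_{t-k}$, and draws $I_{t+1}$ and the allowed entries of $\kappa_{t+1}$.

The agent also dies after time $2k+L+1$. These steps use only the current state, the executed action and fresh randomness, so they define a kernel $P_1$. Drawing the tables lazily gives the same law as drawing them in advance.

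**Goal.** Agent 2 stays in a uniformly drawn state $c\in\{1,\dots,N\}$. Any further agents have a single state. The goal is reached when agent 1 is alive and its state shows a flag at coordinate $c$.

### 4.4 Information Lost by the Augmented State

**Lemma 3 (One More Action Suffices).** A policy that uses $\tilde s_{1,t}$ and $a_{t-k-1}$ reaches the goal with probability $1$ before time $2k+L+2$.

*Proof.* For $t\le k$, the agent plays the letter $(x_t,0)$. In each round it knows $z_{t-1}$ and plays the letter given by (1) with $j_t=0$. The resulting word is allowed, with witness $r_t$. In both cases the agent reads the required key from its state. Every phase advances by $1$ in each of the $L$ rounds, so every coordinate is flagged. The last flags are shown at time $2k+L+1$. ∎

Fix an initial buffer and a deterministic sequence $\mathbf j=(j_{k+1},\dots,j_u)$. The *$\mathbf j$-run* is the run in which $a_0,\dots,a_u$ are valid and (1) holds with these offsets. All such runs are defined from the same random variables. The agent need not be able to implement them.

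**Lemma 4 (The True Configuration Is Hidden).** For every round $t$ and every $\mathbf j=(j_{k+1},\dots,j_{t-1})$, the augmented state at time $t$ in the $\mathbf j$-run is independent of $r_t$.

*Proof.* We treat in turn the keys, the flags and the shares.

The letters of the $\mathbf j$-run do not depend on the tables. Given all the variables $x,M,r$, the residual tables and the visible entries of $\kappa_t$ are therefore independent and uniform, on domains determined by $t$ and $I_t$. The keys in the buffer are obtained by evaluating the residual tables at the letters in the buffer. Hence the conditional law of the augmented state depends only on

$$O=(M_t,\ \hat y_t,\ y_{t-k:t-1},\ g_{t-k-1:t-1}),$$

and it suffices to show that $O$ is independent of $r_t$.

Let $0\le l\le k$. If $t-1-l\le k$, then $g_{t-1-l}=0$. Otherwise, since $\rho$ is a bijection fixing $0,\dots,k$, equation (1) shows that a dial has phase $0$ at time $t-1-l$ exactly when it has phase $l$ at time $t-1$. For the same reason, this holds exactly when it has phase $l$ in

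$$z_{t-1}+M_tr_t=\hat y_t+y_{t-k}+\dots+y_{t-1}.$$

The flags in $O$ are thus functions of $(\hat y_t,y_{t-k:t-1})$.

Finally, fix all the variables $M,r$. In each round $u<t$, the update $y_{u-k-1:u-1}\mapsto y_{u-k:u}$ is a bijection, because $T$ is a permutation. Since $y_{0:k}=x_{0:k}$ is uniform, so is $y_{t-k-1:t-1}$, and so is its translate $(\hat y_t,y_{t-k:t-1})$. This vector is therefore independent of $(M_t,r_t)$. As $M_t$ is independent of $r_t$, so is $O$. ∎

**Lemma 5 (Decoys Diffuse).** Let $p=(k+1+2\sqrt L)/L$. With probability at least $1-1/Q$, the following holds for all $\mathbf j=(j_{k+1},\dots,j_{k+L})$ with every $j_t\ne0$: the $\mathbf j$-run flags at most a fraction $p+1/Q$ of the coordinates.

*Proof.* Fix such a sequence. The vectors $M_tj_t$ are independent and uniform in $\mathbb F_2^N$, so the dials are independent and identically distributed. Each starts at a uniform phase. In each round it is reflected by $\rho$ with probability $1/2$ and then advanced by $1$.

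The initial phase lies in $\{0,\dots,k\}$ with probability $(k+1)/L$. Otherwise, follow $\psi=L-\varphi\in\{1,\dots,L-k-1\}$ until the first flag, which corresponds to $\psi=0$. Reflection sends $\psi$ to $L-k-\psi$. Thus

$$\psi_l\equiv\varepsilon_l\psi_{l-1}-1\pmod{L-k},$$

where the $\varepsilon_l$ are independent uniform signs. The products $\xi_l=\varepsilon_1\cdots\varepsilon_l$ are also independent uniform signs, and $\xi_l\psi_l\equiv\psi_0-S_l$ with $S_l=\xi_1+\dots+\xi_l$.

A flag therefore requires $\psi_0\equiv S_l$ for some $l\le L$. This holds for at most $\max_{0\le l\le L}S_l-\min_{0\le l\le L}S_l$ nonzero residues $\psi_0$. By the reflection principle, the expectation of this range is at most $2\,\mathbb E|S_L|\le2\sqrt L$. Each dial is thus flagged with probability at most $p$.

By Hoeffding's inequality, the flagged fraction exceeds $p+1/Q$ with probability at most $e^{-2N/Q^2}$. There are at most $2^{D_{k+L}}$ sequences, and $2^{D_{k+L}}e^{-2N/Q^2}\le1/Q$. ∎

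**Proposition 1 (Failure of the Augmented State).** In this environment, every $1$-window policy with $B$ bits of advice reaches the goal with probability at most $(k+2+2\sqrt L)/L$.

*Proof.* Condition on the policy's randomness, so that the policy and its initial buffer are deterministic. Let $\theta$ be the first time in $\{0,\dots,k+L\}$ at which the action is invalid, or $\infty$ if there is none. In each round $t<\theta$, define $j_t$ using the lexicographically least witness. This witness is a function of the augmented state and the action. We exclude three events.

**1. A key is guessed.** Suppose that $a_\theta$ carries the correct key for a word that is not allowed. The history at time $t$ depends on $\kappa_t$ only through its allowed entries. Given that history, the entry at any other word is uniform. Summing over the disjoint events $\{\theta=t\}$ bounds the probability by $1/Q$.

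**2. The true configuration is found.** Suppose that $j_t=0$ in some round $t<\theta$. The augmented state at time $t$ is then that of the $\mathbf j$-run, for one of the $2^{D_{t-1}}$ sequences $\mathbf j=(j_{k+1},\dots,j_{t-1})$. On this state and one of the $2^B$ advice values, the policy outputs an action whose least witness is $r_t$. For a fixed sequence and a fixed advice value, Lemma 4 bounds the probability of this output by $2^{-d_t}$. The total is at most

$$\sum_{t=k+1}^{k+L}2^{D_{t-1}+B-d_t}\le1/Q.$$

**3. The conclusion of Lemma 5 fails.** This has probability at most $1/Q$.

Outside the first event, the agent dies on executing $a_\theta$, so only flags $g_t$ with $t<\theta$ are shown. Outside the second, the offsets before $\theta$ extend to a full sequence of nonzero offsets. Outside the third, the flags shown therefore cover at most a fraction $p+1/Q$ of the coordinates. Since $c$ is uniform and independent of agent 1's run, the success probability is at most $p+4/Q=p+1/L$. ∎

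### 4.5 Main Result

Lemmas 1 and 2 bound the loss in every system. To match that bound for longer windows, we slow the hard environment down until a window sees only one of its states.

**Theorem 1 (Tight Cost of Window Policies).** Fix $H,w\ge1$ and a delay configuration $(k_1,\dots,k_n)$ with minimum $k$. Write $\Lambda=\Lambda(H,k,w)$.

1. Every TI system and every goal set satisfy $V_w\ge V^*/(10\Lambda)$.
2. If $n\ge2$, then for every $B\ge0$ there are a TI system and a goal set with $V^*=1$ and $V_{w,B}\le17/\Lambda$.

*Proof.*

**Part 1: Guarantee in Every System.** Let $\bar{\boldsymbol\pi}$ be the projection of a policy $\boldsymbol\pi$ given by Lemma 1. We show that, for every interval $\mathcal T$ of $H$ consecutive times,

$$\Pr\nolimits^{\boldsymbol\pi}(\exists t\in\mathcal T:\mathbf s_t\in G)\le10\Lambda\,\Pr\nolimits^{\bar{\boldsymbol\pi}}(\exists t\in\mathcal T:\mathbf s_t\in G).\tag{2}$$

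Suppose first that $k\le\sqrt{wH}$, so that $\Lambda\ge1+\frac12\sqrt{H/w}$. The interval meets at most $H/w+2$ blocks $[jw,(j+1)w)$. Let $Y_j=\tilde{\mathbf s}_{jw}$, and let $E_j$ indicate a visit to $G$ in the part of block $j$ that lies in $\mathcal T$. By properties (1) and (2) of Lemma 1, Lemma 2 applies. It gives the factor $5\sqrt{H/w+2}\le10\Lambda$.

If $k>\sqrt{wH}$, split $\mathcal T$ into $\lceil H/(k+1)\rceil$ intervals of at most $k+1$ times. By property (3) of Lemma 1, each contains a visit with the same probability under both policies. A union bound gives the factor $\lceil H/(k+1)\rceil\le2\Lambda$.

**Part 2: Matching Example.** Let $\eta=(k+\sqrt{wH})/H$, so that $\Lambda=1+1/\eta$. If $\eta>1/16$, then $17/\Lambda>1$, and a system that starts in $G$ suffices. Assume now that $\eta\le1/16$, and relabel the agents so that $k_1=k$. Set

$$k'=\lfloor k/w\rfloor,\qquad H'=\lfloor H/(2w)\rfloor,\qquad L=H'-2k'-2.$$

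Since $k\le H/16$ and $w\le H/256$,

$$L\ge\frac{H-4k-6w}{2w}\ge\frac H{4w}\ge k'+2.$$

Call the environment of Section 4.3 with parameters $(k',L,B)$ the *base system*.

Let $\beta=k/k'$ if $k\ge w$, and $\beta=k+w$ otherwise. In both cases $w\le\beta<2w$. *Period $m$* consists of the times from $\lfloor m\beta\rfloor$ to $e_m=\lfloor(m+1)\beta\rfloor-1$. Each period contains at least $w$ times, and the first $H'$ periods end before time $H$.

In the slowed system, agent 1's state consists of a clock and a base state that is held fixed during each period. The action executed at time $e_m$ drives the base transition. At all other times the executed action must be a designated idle action, or the agent dies. The goal is the base goal.

We may assume that a policy plays the idle action wherever it is required. Indeed, its first violation kills the agent before any later decision is executed, so correcting all violations cannot lower the value.

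The base action of index $m$ is executed at time $e_{m+k'}$, and hence decided at time $t=e_{m+k'}-k$. This gives $t=e_m$ if $k\ge w$, and $t=m\beta+w-1$ otherwise. Base actions of negative index thus belong to the initial buffer.

For $m\ge0$, the times $t-w+1,\dots,t$ all lie in period $m$, so the window at time $t$ shows only base state $m$. The actions in this window are executed between times $t-w+1$ and $e_{m+k'}-1$. Apart from idle actions, they are the base actions $m-k',\dots,m-1$. The window is therefore a function of $m$ and the base augmented state. Likewise, the advice is a function of the base history and the seed.

**Conclusion.** Every $w$-window policy with advice induces a $1$-window policy with advice in the base system. By Proposition 1,

$$V_{w,B}\le\frac{k'+2}{L}+\frac2{\sqrt L}\le\frac{4k+8w}{H}+4\sqrt{\frac wH}\le5\eta\le\frac{17}{\Lambda}.$$

The policy of Lemma 3, with idle actions inserted, gives $V^*=1$. ∎

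**Remarks:**

- **Role of the Delay:** For $w=1$, the loss is $\Theta(\sqrt H)$ when $k\le\sqrt H$, and $\Theta(1+H/k)$ beyond. Merely slowing an undelayed example by a factor $k$ would give only $\sqrt{H/k}$. The shares and keys close this gap.
- **Window Length:** A guarantee of a constant fraction of the optimum in all TI systems holds exactly when $k+w=\Omega(H)$.
- **Team Size:** The loss does not compound across agents. Two agents, one of which never moves, already attain the worst case.

### 4.6 Discounted Returns and Coverage Rewards

Consider a reward of $-1$ per step and $10$ at termination, as in the Grid World of Sintes et al. (2026). Its discounted return exceeds that of never terminating by a fixed positive multiple of $\gamma^\tau$, with $\gamma^\infty=0$.

**Corollary 1 (Discounted Joint Termination).** Let $n\ge2$, $\gamma\in(0,1)$ and $h=\lfloor1/(1-\gamma)\rfloor$. For the objective $\mathbb E\gamma^\tau$, the worst-case ratio between the optimal value and the best $w$-window value is $\Theta(\Lambda(h,k,w))$.

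*Proof.* Write $\Lambda=\Lambda(h,k,w)$, and note that $\gamma^{h-1}\ge1/e$ and $\gamma^h\le e^{-1/2}$. Apply (2) to each interval $[jh,(j+1)h)$ and sum with weights $\gamma^{jh}$:

$$\mathbb E^{\boldsymbol\pi}\gamma^\tau\le10\Lambda\ \mathbb E^{\bar{\boldsymbol\pi}}\sum_{j\ge\lfloor\tau/h\rfloor}\gamma^{jh}\le\frac{10e\,\Lambda}{1-e^{-1/2}}\ \mathbb E^{\bar{\boldsymbol\pi}}\gamma^\tau.$$

Conversely, in the example of Theorem 1 with $H=h$, either $\tau<h$ or $\tau=\infty$. The optimal value is thus at least $1/e$, while window policies obtain at most $17/\Lambda$. ∎

A *coverage reward* assigns to each state a subset of a finite, nonnegatively weighted universe. It pays the weight of the union of the subsets visited before time $H$.

**Corollary 2 (Single-Agent Coverage).** In finite MDPs with delay $k$ and coverage rewards, the worst-case ratio between the optimal value and the best $w$-window value is $\Theta(\Lambda(H,k,w))$. In particular, without delay, Markov policies lose a factor $\Theta(\sqrt H)$.

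*Proof.* The projection does not depend on $G$. We can therefore apply (2) to the set of states covering each element, and sum with the weights. For the lower bound, remove agent 2 from the example and pay agent 1 the fraction of coordinates flagged. Every policy keeps its value. ∎

## 5 Discussion

Theorem 1 separates the two results of Sintes et al. (2026). Their OD–AD equivalence holds unchanged under joint termination. The sufficiency of the augmented state, valid with a clock for additive rewards, extends only up to the factor $\Lambda$. Since the loss comes from the policy class, neither a better learning algorithm nor transfer between delay regimes can remove it.

The bounds are tight in $H$, $k$ and $w$ over all finite systems. The hard systems are very large: the number of dials already grows exponentially with $L$, and it also depends on $B$. Better guarantees may hold in terms of the number of states, or when the goal is a product of individual targets. In particular, we do not claim that the small deterministic Grid World of Sintes et al. (2026) suffers such a loss. Finally, the guarantee in Theorem 1 asserts that a good window policy exists. It does not provide an efficient way to find one.

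## 6 Conclusion

We have determined the worst-case cost of acting on augmented states when independent agents share a terminal goal. It is a factor $\Theta(1+H/(k+\sqrt{wH}))$, for every team of at least two agents and in every delay regime. Joint termination alone can thus take a team from certain success to success with probability $O(1/\sqrt H)$, and no larger loss is possible.

## References

- F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37, 1966.
- P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10, 2000.
- J. Dibangoye, C. Amato and A. Doniec. Scaling up decentralized MDPs through heuristic search. *UAI*, 2012.
- E. Gilbert, F. MacWilliams and N. Sloane. Codes which detect deception. *Bell System Technical Journal*, 53, 1974.
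- C. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *JAIR*, 22, 2004.
- K. Katsikopoulos and S. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control*, 48, 2003.
- S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke. Büchi objectives in countable MDPs. *ICALP*, 2019.
- M. Mutti, R. De Santi and M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022.
- R. Poiani, M. Bernasconi and A. Celli. Theoretical foundations of max@$k$ reinforcement learning. arXiv:2607.17823, 2026.
- M. Prajapat, M. Mutný, M. Zeilinger and A. Krause. Submodular reinforcement learning. *ICLR*, 2024.
- L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
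- J. Sintes, A. Bušić and J. Zhu. Structural equivalence and learning dynamics in delayed MARL. arXiv:2605.04345, 2026.
- Y. Zolfimoselo, N. Geroliminis and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.
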